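\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\cell}{\mathsf{c}}

\begin{document}
\title[Large Deviations of the Equi-Energy Sampler]{Large deviations of the equi-energy sampler with any number of levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In `A note on convergence of the equi-energy sampler', Andrieu, Jasra, Doucet \& Del Moral proved a strong law of large numbers for the equi-energy (EE) sampler with one feeding chain, assuming stability and uniform ergodicity. Later work has allowed more chains and has bounded the error from above. We determine the exact exponential rate of convergence. For any number of levels and rings, on a Polish space, the averages of a bounded measurable function satisfy a large deviation principle whose rate function is given by a deterministic control problem. No stability, drift, minorization or continuity condition is used. Apart from irreducibility, we require that the first chain is reversible, that the local moves have holding probabilities bounded below, and that the log-ratios of successive targets have light tails. Examples show that none of these three conditions can be removed.
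\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the speed of convergence of the equi-energy (EE) sampler of Kou, Zhou \& Wong (2006). To simulate from a probability measure $\pi$, the sampler runs $r$ chains, or levels, the last of which targets $\pi$. Every level after the first may jump to a state that the level below has visited, provided that this state lies in the current energy ring. The process thus depends on its whole past; it is defined in Section 2.

Write $S_n^r$ for the empirical measure of the last level. Andrieu et al.~(2008) proved the strong law of large numbers (SLLN) $S_n^r(f)\to\pi(f)$ for $r=2$ and bounded measurable $f$. Strong laws for general $r$, central limit theorems and deviation inequalities have since been obtained for versions of the algorithm; these are reviewed in Section 3. None of them identifies the exponential rate at which the probability of a given error decays, or shows that such a rate exists.

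We prove a large deviation principle (LDP) for all levels jointly. In particular, for every $r$, every bounded measurable $f$ and every $y$ below the essential supremum of $f$, we show that
$$
\lim_{n\to\infty}\frac1n\log\PP\big(S_n^r(f)>y\big)
$$
exists, and we give a variational formula for it. The rings are not smoothed, and both the kernel of Kou et al.~and that of Andrieu et al.~are covered. The results are in Section 4.

Our hypotheses and those of Andrieu et al.~are not nested. We discard their stability and ergodicity assumptions, and impose three conditions that they do not. Some addition is unavoidable, since we also show that the LDP can fail under their assumptions.

\section{Notation and Algorithm}

\subsection{Notation}

Let $E$ be a Polish space with its Borel $\sigma$-field. Write $\mathscr{P}(E)$ for the probability measures and $\mathcal{B}_b(E)$ for the bounded measurable functions on $E$. The $\tau$-topology on $\mathscr{P}(E)$ is generated by the maps $\mu\mapsto\mu(f)$, $f\in\mathcal{B}_b(E)$. We set $\|\mu-\nu\|_{\tv}=\sup_A|\mu(A)-\nu(A)|$ and $\mu(\cdot|A)=\mu(\cdot\cap A)/\mu(A)$. The indicator of $A$ is $\II_A$, the identity kernel is $\Id$, and $(\mu\otimes P)(dx,dy)=\mu(dx)P(x,dy)$. Inequalities between measures or kernels are setwise. Euclidean spaces carry the maximum norm $|\cdot|$. A Markov kernel $P$ is $\mu$-irreducible if $\sum_{k\ge1}P^k(x,A)>0$ for all $x$ whenever $\mu(A)>0$.

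Relative entropy is denoted by $H(\cdot|\cdot)$. For probability measures $\nu,\nu'$ and $\log\Phi$ bounded,
\begin{equation}\label{eq:entineq}
\nu(\log\Phi)\le H(\nu|\nu')+\log\nu'(\Phi).
\end{equation}
The Donsker--Varadhan functional of a Markov kernel $P$ is the convex function
$$
J(\gamma|P):=\sup\Big\{\gamma\Big(\log\frac{u}{Pu}\Big):u\in\mathcal{B}_b(E),\ u\ge1\Big\},\qquad\gamma\in\mathscr{P}(E).
$$
Random vectors $Y_n$ satisfy the LDP with rate function $I$ if $I$ is lower semicontinuous and, for all Borel sets $A$,
$$
-\inf_{A^\circ}I\le\liminf_n\frac1n\log\PP(Y_n\in A)\le\limsup_n\frac1n\log\PP(Y_n\in A)\le-\inf_{\overline A}I .
$$

\subsection{Algorithm}

Let $r\ge2$, and let $\pi_1,\dots,\pi_r=\pi$ be equivalent probability measures. Fix versions $w_i:E\to(0,\infty)$ of $d\pi_i/d\pi_{i-1}$, and Markov kernels $K_i$ with $\pi_iK_i=\pi_i$. The energy rings $E_1,\dots,E_d$ form a measurable partition of $E$ with $\pi(E_j)>0$. Let $\mathscr{P}_d(E)$ consist of the probability measures that charge every ring. For such $\mu$ put $\mu_x=\mu(\cdot|E_j)$ when $x\in E_j$.

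For $i\ge2$ fix $\epsilon_i\in(0,1)$ and $M_i\in\{K_i,\Id\}$. Define
\begin{align*}
\alpha_i(x,z)&:=1\wedge\frac{w_i(z)}{w_i(x)},\qquad a_{\mu,i}(x):=\int\alpha_i(x,z)\mu_x(dz),\\
L_{\mu,i}(x,\cdot)&:=(1-\epsilon_i)K_i(x,\cdot)+\epsilon_i\,[1-a_{\mu,i}(x)]\,M_i(x,\cdot),\\
R_{\mu,i}(x,\cdot)&:=\epsilon_i\int\mu_x(dz)\,\alpha_i(x,z)\,M_i(z,\cdot),
\end{align*}
and the non-linear Markov kernel $K_{\mu,i}:=L_{\mu,i}+R_{\mu,i}$. The part $R_{\mu,i}$ describes an accepted EE jump. At the first level, $K_{\mu,1}=L_{\mu,1}:=K_1$ and $R_{\mu,1}:=0$, and the argument $\mu$ is ignored. The \emph{ideal} kernels are $\bar K_1:=K_1$ and $\bar K_i:=K_{\pi_{i-1},i}$.

Level $i$ starts with a record $X^i_{-N_i},\dots,X^i_0$ of fixed length, which meets every ring if $i<r$. Let $\xi$ be the collection of these records, and set
$$
S_n^i:=\frac1{N_i+n+1}\sum_{k=-N_i}^n\delta_{X_k^i}.
$$
Given the past $\mathscr{G}_n$, the pairs $(B_n^i,X_{n+1}^i)\in\{0,1\}\times E$, $1\le i\le r$, are drawn independently, with
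\begin{align*}
\PP(B_n^i=0,\,X^i_{n+1}\in\cdot\,|\mathscr{G}_n)&=L_{S_n^{i-1},i}(X_n^i,\cdot),\\
\PP(B_n^i=1,\,X^i_{n+1}\in\cdot\,|\mathscr{G}_n)&=R_{S_n^{i-1},i}(X_n^i,\cdot).
\end{align*}
Here $\mathscr{G}_n$ is generated by $\xi$ and the first $n$ draws. Given the paths of the lower levels, level $i$ is a Markov chain with kernels $K_{S_n^{i-1},i}$.

We write $\PP_\xi$ for the law given $\xi$. The start is \emph{absolutely continuous} if each $X^i_k$, $k\le0$, has a density with respect to $\pi_i$. It is \emph{warm} if these densities are bounded. The joint law of the initial points is arbitrary.

\begin{remark}
The choice $M_i=\Id$ gives the kernel of Kou et al.~(2006), and $M_i=K_i$ gives the selection/mutation kernel of Andrieu et al.~(2008). The records stand for the output of the staggered burn-in used in those papers. Andrieu et al.~also assume that this output meets every ring. They let level $i$ see the newest state of level $i-1$, which amounts to shifting the time index of each level.
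\end{remark}

\section{Discussion of the Previous Results}

\subsection{Theorem 4.1 of Andrieu et al.~(2008) and its successors}

That theorem gives the SLLN for $r=2$ on a Polish space under two assumptions. Each $K_i$ satisfies a one-step minorization on all of $E$. In addition, the algorithm is stable: the ring frequencies $S_n^i(E_j)$ almost surely stay above a positive constant.

Hua \& Kou (2011) proved convergence on countable spaces. Under geometric drift conditions, Fort et al.~(2011) treated any number of levels without rings, and Schreck et al.~(2013) treated smoothed rings without assuming stability. Central limit theorems for interacting samplers are due to Atchad\'e (2010), Bercu et al.~(2012) and Fort et al.~(2014). On the exponential scale, Del Moral \& Doucet (2010) give deviation inequalities for a class of interacting samplers, and Pillai \& Smith (2013) give concentration bounds under curvature conditions. These are upper bounds only.

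For an SLLN it is enough that stability holds eventually. For an LDP the paths on which it fails must be analyzed, since a feeding chain can avoid a ring for $n$ steps at a cost that is only exponential in $n$. The next level then selects from a handful of points, whose law need not resemble any limit of $S_n^i$.

\subsection{Theorem 2.4 of Budhiraja et al.~(2023)}

This is the closest large deviation result that we know. It concerns a chain on a finite set whose kernel is a function of its own empirical measure. That function must be Lipschitz for the upper bound and affine for the lower bound. The rate function is the value of a discounted control problem, and ours has the same form after the time change $t=e^{-s}$. See also Coghi et al.~(2026) for jump processes. The theorem does not apply to the EE sampler, even for finite $E$. The map $\mu\mapsto\mu_x$ is not affine, and in general it has no continuous extension to measures that miss a ring.

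For ordinary Markov chains, lower bounds hold under irreducibility alone (de Acosta \& Ney, 1998), and reversible chains satisfy the LDP for bounded functions (Wu, 2000). Dupuis et al.~(2012) use large deviations to study parallel tempering, which is Markovian. Milinanni \& Nyquist (2023, 2024) prove an LDP for the empirical measure of Metropolis--Hastings chains under a Lyapunov condition, and show that random walk proposals on Euclidean space violate that condition. We work with finitely many test functions and need no Lyapunov function.

\section{Large Deviation Results}

\subsection{Assumptions}

The \emph{ring graph} of level $i$ has an edge $j\to j'$ when $(\pi_i\otimes K_i)(E_j\times E_{j'})>0$.

\begin{hypA}
(\emph{Reversibility and Irreducibility}): $K_1$ is $\pi_1$-reversible and $\pi_1$-irreducible. For $i\ge2$ the ring graph of level $i$ is strongly connected.
\end{hypA}

\begin{hypA}
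(\emph{Holding}): There is $\rho>0$ such that $K_i\ge\rho\,\Id$ for all $i$.
\end{hypA}

\begin{hypA}
(\emph{Weights}): There is $p>1$ such that $\pi\big(\exp(|\log w_i|^p)\big)<\infty$ for all $i\ge2$.
\end{hypA}

\subsection{Discussion of Assumptions}

Irreducible Metropolis--Hastings kernels satisfy (A1). For $i\ge2$ the kernel $K_i$ need be neither reversible nor irreducible, and no rate of mixing is assumed at any level. Condition (A2) can be enforced by skipping each local move with a small probability.

Condition (A3) holds for any tempering of a bounded energy, and more generally whenever the $\log w_i$ are bounded. It also holds when a likelihood is tempered under a Gaussian prior and the log-likelihood is $O(1+|x|^s)$ with $s<2$, as in logistic regression. It typically fails for the powers $\pi^{\beta_i}$ of a density on Euclidean space. For these we prove only the lower bound; see Proposition \ref{prop:sharp}(b).

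We shall use three consequences of (A1-2). Put $C_0:=-\log[\rho\min_i(1-\epsilon_i)]$.

\begin{enumerate}
\item The kernel $L_{\mu,i}$ dominates $e^{-C_0}\Id$, $e^{-C_0}K_i$ and, for $i\ge2$, $e^{-C_0}M_i$. Hence
\begin{gather}
\log(u/K_{\mu,i}u)\le C_0,\qquad 0\le J(\gamma|K_{\mu,i})\le C_0,\label{eq:C0}\\
L_{\mu',i}\le\big(1+e^{C_0}\|a_{\mu',i}-a_{\mu,i}\|_\infty\big)L_{\mu,i}.\label{eq:Lcomp}
\end{gather}
In particular, if $\mu\ge c\,\pi_{i-1}$ for some $c>0$, then $K_{\mu,i}\ge c'\bar K_i$ for some $c'>0$.

\item The kernel $\bar K_i$ preserves $\pi_i$, because $\pi_i(dx)\pi_{i-1}(dz)\alpha_i(x,z)$ is symmetric. It is also $\pi_i$-irreducible. Indeed, for $i\ge2$ and $x\in E_j$,
\begin{equation}\label{eq:spread}
\bar K_i(x,dz)\ge\epsilon_i\rho\,\alpha_i(x,z)\,\II_{E_j}(z)\,\pi_{i-1}(dz),
\end{equation}
and such steps can be alternated with local moves along the ring graph.

\item An irreducible kernel has a small set of positive measure (Meyn \& Tweedie, 2009, Theorem 5.2.2). That is, there are a set $D_i$ with $\pi_i(D_i)>0$, an integer $k_i$, a constant $c_i>0$ and $\nu_i\in\mathscr{P}(E)$ such that $\bar K_i^{k_i}(x,\cdot)\ge c_i\nu_i$ for $x\in D_i$. Invariance gives $\nu_i\ll\pi_i$.
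\end{enumerate}

\subsection{LDP}

A \emph{profile} is a family $\gamma=(\gamma_t^i)$, $1\le i\le r$, $0<t\le1$, of probability measures with two properties. Each map $t\mapsto\gamma^i_t$ is a step function with finitely many steps, and each $\gamma_t^i$ has a density with respect to $\pi_i$ that is bounded away from zero. The measure $\gamma^i_t$ represents the occupation of level $i$ near time $nt$. Define
$$
\bar\gamma_t^i:=\frac1t\int_0^t\gamma_s^i\,ds,\qquad
J_i(t):=J\big(\gamma_t^i\,\big|\,K_{\bar\gamma_t^{i-1},i}\big),\qquad
\mathcal{A}(\gamma):=\sum_{i=1}^r\int_0^1J_i(t)\,dt .
$$
The function $J_i$ is bounded, and it is continuous away from the jump times of $\gamma$. To see this, let $s\to t$, where $t$ is not a jump time. The density of $\bar\gamma_s^{i-1}$ with respect to $\bar\gamma_t^{i-1}$ tends uniformly to one, and by \eqref{eq:Lcomp} so does the ratio of the two kernels.

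For bounded measurable $f:E\to\mathbb{R}^q$, write $\mathbf{S}_n(f)=(S_n^i(f))_{i\le r}$ and $\bar\gamma_1(f)=(\bar\gamma^i_1(f))_{i\le r}$. The rate function is
$$
I_f(y):=\lim_{\delta\downarrow0}\ \inf\big\{\mathcal{A}(\gamma):|\bar\gamma_1(f)-y|<\delta\big\},\qquad y\in\mathbb{R}^{qr}.
$$
It is lower semicontinuous and infinite outside a bounded set.

\subsubsection{Strategy of the Proof}

For the lower bound we steer each level along a profile in blocks of bounded length. A block comes from the classical change of measure for Markov chains (Donsker \& Varadhan, 1976; Dupuis \& Ellis, 1997). Its probability is controlled by finitely many averages of the level below, so an induction over the levels is possible.

For the upper bound we condition on the rare event and decompose the resulting relative entropy, as in Csisz\'ar (1984) and Dupuis \& Ellis (1997). The mean occupation measures over time windows nearly form a profile, but three obstacles remain.

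First, a level is correlated with the random measure from which it selects. We deal with this by conditioning on a subexponential amount of further information.

Second, the laws at the two ends of a window differ. At the first level, reversibility makes the resulting errors telescope. At higher levels we add a small multiple of these laws to the profile of the level below. An EE jump can then lead from the end of a window back to its beginning.

Third, this added mass could swamp a nearly empty ring. We prevent this by giving extra weight to the earliest visits to each ring, in a way that hardly changes the selection laws.

\subsubsection{Main Results}

\begin{theorem}\label{thm:ldp}
Assume (A1-3), and let $f:E\to\mathbb{R}^q$ be bounded and measurable.
\begin{enumerate}[(i)]
\item For a warm start, $\mathbf{S}_n(f)$ satisfies the LDP under $\PP$ with rate function $I_f$.
\item For an absolutely continuous start, the same LDP holds under $\PP_\xi$ for almost every $\xi$.
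\item In either case, if $q=1$ and $y$ is less than the $\pi$-essential supremum of $f$, then
$$
\lim_{n\to\infty}\frac1n\log\PP\big(S_n^r(f)>y\big)=-c_f(y),\qquad
c_f(y):=\inf\{\mathcal{A}(\gamma):\bar\gamma_1^r(f)>y\},
$$
with $\PP_\xi$ in place of $\PP$ in case (ii).
\end{enumerate}
The lower bound of the LDP holds under $\PP_\xi$ for every $\xi$, and does not require (A3).
\end{theorem}

The next theorem shows that this refines the SLLN. We say that $K_1$ has a spectral gap if $\pi_1(\varphi^2)-\pi_1(\varphi K_1\varphi)\ge c_*\mathrm{Var}_{\pi_1}(\varphi)$ for some $c_*>0$ and all $\varphi\in L^2(\pi_1)$. Geometrically ergodic reversible kernels have one (Roberts \& Rosenthal, 1997).

\begin{theorem}\label{thm:pos}
Assume (A1-3) and that $K_1$ has a spectral gap. For each $i\ge2$, assume that $K_i$ is uniformly ergodic or that $w_i$ is bounded above. Then there is $c>0$ such that every profile satisfies
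$$
\mathcal{A}(\gamma)\ge c\,\max_i\|\bar\gamma_1^i-\pi_i\|_{\tv}^2 .
$$
Hence $I_f$ vanishes exactly at $(\pi_i(f))_{i\le r}$. For an absolutely continuous start, $S_n^i(f)\to\pi_i(f)$ almost surely for every $i$.
\end{theorem}

\begin{prop}\label{prop:sharp}
For either choice of the $M_i$, the following samplers exist.
\begin{enumerate}[(a)]
\item One with $r=2$ that satisfies (A1-3), except that $K_1$ is not reversible, and for which $S_n^r(f)$ satisfies no LDP, for some $f\in\mathcal{B}_b(E)$ and some warm start.
\item One with $r=3$ that satisfies (A1-2), and (A3) with $p=1$, and has the same defect.
\item One on three states that satisfies (A1) and (A3), and for which no single rate function serves for all $\xi$.
\end{enumerate}
The samplers in (a) and (b) satisfy all three assumptions of Andrieu et al.~(2008).
\end{prop}

\subsubsection{The Lower Bound}

The first lemma is due to Donsker \& Varadhan (1976). We recall the proof, to make clear that the kernel need not be Feller.

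\begin{lemma}\label{lem:dual}
If $J(\gamma|P)<\infty$, there is a probability measure $\Gamma$ on $E^2$, with both marginals equal to $\gamma$, such that $H(\Gamma|\gamma\otimes P)\le J(\gamma|P)$.
\end{lemma}

\begin{proof}
Let $\Psi(\nu)$ be the infimum of $H(\Gamma|\gamma\otimes P)$ over $\Gamma$ with marginals $\gamma$ and $\nu$. Relative entropy is convex and has weakly compact level sets. So the infimum is attained when finite, and $\Psi$ is convex and weakly lower semicontinuous. By the Gibbs variational formula, the Legendre transform of $\Psi$ at a bounded continuous $v$ is $\gamma(\log Pe^v)$. Convex duality gives $\Psi(\gamma)=\sup_v\gamma(v-\log Pe^v)\le J(\gamma|P)$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $P$ be a Markov kernel with $P\ge c\bar K_i$ for some $c>0$, and let $\gamma\ll\pi_i$ have $J:=J(\gamma|P)<\infty$. Let $g$ be a bounded measurable vector-valued function and let $\zeta>0$. Then there is an integer $l\ge1$ such that the $P$-chain $(Y_k)$, started anywhere in $D_i$, satisfies
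\begin{equation}\label{eq:block}
Y_l\in D_i\quad\text{and}\quad\Big|\frac1l\sum_{k=1}^lg(Y_k)-\gamma(g)\Big|<\zeta
\end{equation}
with probability at least $2e^{-l(J+\zeta)}$.
\end{lemma}

\begin{proof}
Take $\Gamma$ from Lemma \ref{lem:dual}. Put $\Gamma'=(1-s)\Gamma+s\,\pi_i\otimes\bar K_i$, whose marginals both equal $\gamma'=(1-s)\gamma+s\pi_i$. By convexity,
$$
H':=H(\Gamma'|\gamma'\otimes P)\le(1-s)J+s\log(1/c).
$$
Fix $s>0$ so small that $H'<J+\zeta/3$ and $|\gamma'(g)-\gamma(g)|<\zeta/3$.

The stationary Markov chain with two-step law $\Gamma'$ is ergodic. Indeed, $\Gamma'(A\times A^c)=0$ implies $(\pi_i\otimes\bar K_i)(A\times A^c)=0$, so $A$ is trivial for $\pi_i$ and hence for $\gamma'$. As $\nu_i\ll\gamma'$, Birkhoff's theorem holds almost surely for this chain started from $\nu_i$. Apply it to $\II_{D_i}$, to $g$ and to $\log\varphi$, where $\varphi=d\Gamma'/d(\gamma'\otimes P)$. We find arbitrarily large $l'$ such that, with probability at least $\gamma'(D_i)/2$,
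$$
Y_{l'}\in D_i,\qquad\Big|\frac1{l'}\sum_{k=1}^{l'}g(Y_k)-\gamma(g)\Big|<\frac{2\zeta}3,\qquad
\prod_{k=1}^{l'}\varphi(Y_{k-1},Y_k)\le e^{l'(J+2\zeta/3)}.
$$
The product is the likelihood ratio with respect to the $P$-chain started from $\nu_i$. For the latter chain, the first two conditions therefore hold with probability at least $\frac12\gamma'(D_i)e^{-l'(J+2\zeta/3)}$. Finally, $P^{k_i}(x,\cdot)\ge c^{k_i}c_i\nu_i$ on $D_i$. Take $l=k_i+l'$ with $l'$ large.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\mu\in\mathscr{P}_d(E)$, and let $A\subset E^l$ be a finite union of measurable rectangles. Consider the chain started at $x$ with successive kernels $K_{\mu_1,i},\dots,K_{\mu_l,i}$. As $\mu_1,\dots,\mu_l\to\mu$ in the $\tau$-topology, the probability that $(Y_1,\dots,Y_l)\in A$ converges, uniformly in $x$, to its value for the $K_{\mu,i}$-chain.
\end{lemma}

\begin{proof}
We may take $i\ge2$ and drop this index. Let $0\le g\in\mathcal{B}_b(E)$. As $\mu'\to\mu$, the monotone functions
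$$
s\mapsto\mu'\big(\II_{E_j}\,g\,(1\wedge w/s)\big),\qquad s\in[0,\infty],
$$
converge pointwise to a continuous limit, and hence uniformly. Since
$$
K_{\mu'}g(x)-K_\mu g(x)=\epsilon\int\alpha(x,z)[Mg(z)-Mg(x)]\,(\mu'_x-\mu_x)(dz),
$$
it follows that $\|K_{\mu'}g-K_\mu g\|_\infty\to0$ for each $g\in\mathcal{B}_b(E)$.

The set $A$ is a finite disjoint union of rectangles. For one rectangle $A_1\times\dots\times A_l$, put $g_l=\II_{A_l}$ and $g_k=\II_{A_k}K_\mu g_{k+1}$. The two probabilities differ by at most $\sum_k\|K_{\mu_k}g_k-K_\mu g_k\|_\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:ldp}]
Fix $\xi$ and a profile $\gamma$. For a bounded measurable vector-valued $g$ and $\eta>0$, let
$$
\Omega_n^i(g,\eta):=\Big\{\max_{1\le k\le n}\Big|\frac1n\sum_{k'=1}^kg(X_{k'}^i)-\int_0^{k/n}\gamma_t^i(g)\,dt\Big|<\eta\Big\}.
$$
We claim that for each $(g,\eta)$ there is $(g',\eta')$ such that, for large $n$,
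\begin{equation}\label{eq:claim}
\PP_\xi\big(\Omega_n^i(g,\eta)\,\big|\,X^1,\dots,X^{i-1}\big)\ge\exp\Big\{-n\Big(\int_0^1J_i(t)\,dt+\eta\Big)\Big\}
\quad\text{on }\Omega_n^{i-1}(g',\eta').
\end{equation}
For $i=1$ there is no conditioning, and all references to level $i-1$ below are to be ignored.

By uniform approximation we may assume that $g$ takes finitely many values. Then \eqref{eq:block} defines a finite union of rectangles. Fix a small $\zeta>0$. Let $T\subset(0,1)$ be a finite union of compact intervals that avoids the jump times of $\gamma$ and has measure greater than $1-\zeta$. Put $t_0=\min T$.

For $t\in T$, apply Lemmas \ref{lem:block} and \ref{lem:cont} to $\gamma^i_t$ and $K_{\bar\gamma_t^{i-1},i}$. They give a length $l_t$ and a neighbourhood
$$
\mathcal{V}_t=\{\mu\in\mathscr{P}_d(E):|\mu(g_t)-\bar\gamma_t^{i-1}(g_t)|<2\},
$$
with $g_t$ bounded and vector-valued, with the following property. Suppose that $X^i_k\in D_i$ and that $S^{i-1}_k,\dots,S^{i-1}_{k+l_t-1}\in\mathcal{V}_t$. Then the next $l_t$ states of level $i$ satisfy \eqref{eq:block} with probability at least $e^{-l_t(J_i(t)+\zeta)}$. Call such a stretch a $t$-block. By irreducibility and Lemma \ref{lem:cont}, we can shrink $\mathcal{V}_{t_0}$ so that it has a further property. While $S^{i-1}$ stays in $\mathcal{V}_{t_0}$, level $i$ passes from the point $X_0^i$ to $D_i$, in a fixed number of steps, with probability bounded below.

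Choose $\delta_t<t/4$ so that $|s-t|<2\delta_t$ implies $s<1$ and
$$
\gamma_s^i=\gamma_t^i,\qquad|J_i(s)-J_i(t)|<\zeta,\qquad|\bar\gamma_s^{i-1}(g_t)-\bar\gamma_t^{i-1}(g_t)|<1.
$$
Cover $T$ by finitely many intervals $(t-\delta_t,t+\delta_t)$, including the one centred at $t_0$. Let $g'$ list the corresponding $g_t$, and take $\eta'=t_0/4$. On $\Omega_n^{i-1}(g',\eta')$, for large $n$ and each of these centres $t$, we have $S_k^{i-1}\in\mathcal{V}_t$ whenever $|k/n-t|<2\delta_t$.

Now prescribe the following behaviour for level $i$. It holds at $X_0^i$ until time $\lceil nt_0\rceil$ and then passes to $D_i$. Thereafter, let $k$ be the current time. If $k/n\in T$, it performs a $t$-block, for the first centre $t$ with $|k/n-t|<\delta_t$. Otherwise it holds for one step. Either action leaves it in $D_i$.

There are at most $\zeta n+O(1)$ holding steps, each of probability at least $e^{-C_0}$. A step of a block at time $k$ costs at most $J_i(k/n)+2\zeta$ in the exponent. Since $J_i$ is Riemann integrable, the prescribed behaviour has probability at least
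$$
\exp\Big\{-n\Big(\int_0^1J_i(t)\,dt+(2+C_0)\zeta+o(1)\Big)\Big\}.
$$
It makes the maximum in $\Omega_n^i(g,\eta)$ at most $(1+2\|g\|_\infty)\zeta+o(1)$. For small $\zeta$ this proves \eqref{eq:claim}.

Apply the claim for $i=r$ with $(f,\eta)$, then for $i=r-1$ with $((f,g'),\eta\wedge\eta')$, and so on down to $i=1$. Multiplying the bounds gives
$$
\PP_\xi\big(|\mathbf{S}_n(f)-\bar\gamma_1(f)|<2\eta\big)\ge e^{-n(\mathcal{A}(\gamma)+r\eta)}
$$
for large $n$. As $\gamma$ and $\eta$ are arbitrary, the lower bound holds under $\PP_\xi$. The set of $\xi$ for which the last inequality holds at time $n$ has probability tending to one. So the lower bound also holds under $\PP$.
\end{proof}

\subsubsection{The Upper Bound}

\begin{prop}\label{prop:upper}
Assume (A1-3) and a warm start. For $y\in\mathbb{R}^{qr}$ and $\delta>0$,
$$
\limsup_n\frac1n\log\PP\big(|\mathbf{S}_n(f)-y|\le\delta\big)\le-\inf\{\mathcal{A}(\gamma):|\bar\gamma_1(f)-y|<2\delta\}.
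$$
\end{prop}

\begin{proof}
Call the event $\mathcal{E}_n$ and the left side $-\Lambda$. We may assume that $\Lambda<\infty$, and we work along a subsequence that attains the upper limit. Fix $\kappa\in(0,1/2)$. For each large $n$ we shall construct a profile. Error terms refer to $n\to\infty$ with $\kappa$ fixed. They are uniform in the windows, times and test functions that appear below.

\medskip\noindent\emph{Step 1: Removing extreme weights.}
Fix $\beta\in(1/p,1)$ and let
$$
F:=\{x:|\log w_i(x)|\le n^\beta\text{ for all }i\ge2\}.
$$
By (A3) and H\"older's inequality, every product of real powers of $w_2,\dots,w_r$ is integrable under every $\pi_i$. The record of level $i-1$ meets each ring, so $(S_k^{i-1})_x\le\sum_{k'\le k}\delta_{X_{k'}^{i-1}}$. Therefore, for $i\ge2$,
$$
\mathrm{Law}(X_{k+1}^i)\le\mathrm{Law}(X_k^i)\,[(1-\epsilon_i)K_i+\epsilon_iM_i]+\sum_{k'\le k}\mathrm{Law}(X_{k'}^{i-1})\,M_i .
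$$
It follows that $X_k^i$ has a density $\varphi_k^i$ with respect to $\pi_i$. A Markov kernel preserving $\pi_i$ contracts the $L^s(\pi_i)$ norm of densities. With the Cauchy--Schwarz inequality this gives, for $1\le s<\infty$,
$$
\|\varphi_{k+1}^i\|_{L^s(\pi_i)}\le\|\varphi_k^i\|_{L^s(\pi_i)}+C(s)\sum_{k'\le k}\|\varphi_{k'}^{i-1}\|_{L^{2s}(\pi_{i-1})}.
$$
The $\varphi_k^1$ are uniformly bounded. By induction on $i$, all these norms are $O(n^{2r})$ for $k\le n$. Two more uses of Cauchy--Schwarz give
$$
\PP(X_k^i\notin F)\le Cn^{2r}\pi(F^c)^{1/4}\le C'n^{2r}e^{-n^{\beta p}/4}.
$$
Since $\beta p>1$, we may intersect $\mathcal{E}_n$ with the event that all $X_k^i$, $k\le n$, lie in $F$, without changing $\Lambda$.

\medskip\noindent\emph{Step 2: Conditioning.}
Set $b=\lceil\log n\rceil$, $m=b^3$ and $\Delta=\lfloor n/m\rfloor$. Define windows, for $1\le\ell\le m$, and counting measures, for $0\le\ell\le m$, by
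$$
W_\ell:=\{(\ell-1)\Delta,\dots,\ell\Delta-1\},\qquad Z_\ell^i:=\sum_{k=-N_i}^{\ell\Delta}\delta_{X_k^i}.
$$
For $i\ge2$, split each $E_j\cap F$ according to the value of $\lfloor\kappa^{-1}\log w_i\rfloor$. Call the $O(n^\beta)$ non-empty pieces $i$-cells. The \emph{type} of a path is the list of the integers
$$
Z_\ell^{i-1}(\cell)\qquad\text{and}\qquad n^i_{\ell,\cell}:=\sum_{k\in W_\ell}B_k^i\,\II_\cell(X_k^i),
$$
over all $i\ge2$, all $\ell$ and all $i$-cells $\cell$. There are $\exp\{O(mn^\beta\log n)\}=e^{o(n)}$ types.

Let $\QQ$ be $\PP$ conditioned on $\mathcal{E}_n$ and on the most probable type within $\mathcal{E}_n$. Then $H(\QQ|\PP)\le n\Lambda+o(n)$, and the listed integers are deterministic under $\QQ$. Let $h_*$ be the relative entropy of the law of $\xi$ under $\QQ$ with respect to its law under $\PP$. Let $h_k^i$ be the $\QQ$-expectation of the corresponding relative entropy for the conditional laws of $(B_k^i,X_{k+1}^i)$ given $\mathscr{G}_k$. Under $\PP$ the levels move conditionally independently. The chain rule and the superadditivity of entropy relative to a product measure therefore give
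\begin{equation}\label{eq:chain}
h_*+\sum_{i=1}^r\sum_{k=0}^{n-1}h_k^i\le n\Lambda+o(n).
\end{equation}
Write $\lambda_k^i$ for the law of $X_k^i$ under $\QQ$. It is absolutely continuous with respect to $\pi$ and is carried by $F$.

\medskip\noindent\emph{Step 3: The profile.}
Let $2\theta$ be the least positive value of $(\pi_i\otimes K_i)(E_j\times E_{j'})$. Put
$$
C_1:=2+\frac{2d}\theta,\qquad\chi:=\sum_{i=1}^r\Big(\pi_i+\sum_{\ell=0}^m\lambda_{\ell\Delta}^i\Big),\qquad
\omega(s):=1\vee\Big(\frac{\sqrt n}{s}\Big)^{\kappa}.
$$
The mass of $\chi$ is $O(m)$. The function $\omega$ is non-increasing, and $\omega(s')\le\omega(s)(s/s')^\kappa$ for $s'\le s$. Thus, for integers $s\ge1$,
\begin{equation}\label{eq:omega}
\sum_{s'=1}^s\omega(s')\le\frac{s\,\omega(s)}{1-\kappa},\qquad s\,\omega(s)\ge n^{\kappa/2},\qquad\sum_{s'\ge1}[\omega(s')-1]\le2\sqrt n .
\end{equation}
Give $X_k^i$ the weight $\omega(s)$ if it is the $s$-th term of $X_{-N_i}^i,X_{-N_i+1}^i,\dots$ to lie in its ring. For $\ell\ge1$ let $\tilde Z_\ell^i$ be $Z_\ell^i$ with these weights, and put $\tilde Z_0^i=0$. Define
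$$
G_\ell^i:=\EE_\QQ\big[\tilde Z_\ell^i-\tilde Z_{\ell-1}^i\big]+C_1\chi\quad(1\le\ell\le m),\qquad G_\ell^i:=\Delta\pi_i\quad(\ell>m).
$$
By \eqref{eq:omega}, $\Delta\le G_\ell^i(E)\le\Delta+o(\Delta)$. With $m_i:=m+(r-i)b$, set
$$
\gamma_t^i:=\frac{G_\ell^i}{G_\ell^i(E)}\qquad\text{for }t\in\Big(\frac{\ell-1}{m_i},\frac\ell{m_i}\Big],\quad1\le\ell\le m_i.
$$
We call this interval slot $\ell$ of level $i$. The choice of $m_i$ makes each level run slightly ahead of the one that it feeds.

The family $\gamma$ is a profile, and $\bar\gamma_1(f)=\EE_\QQ[\mathbf{S}_n(f)]+o(1)$. Hence $|\bar\gamma_1(f)-y|<2\delta$ for large $n$. It remains to bound $\mathcal{A}(\gamma)$.

\medskip\noindent\emph{Step 4: The first level.}
Let $\Gamma_k$ be the law of $(X_k^1,X_{k+1}^1)$ under $\QQ$, let $\check\Gamma_k$ be the law of the reversed pair, and let $e_k=H(\lambda_k^1|\pi_1)$. The entropies in this step are finite, because $d\QQ/d\PP$ is bounded and the start is warm. Convexity gives $H(\Gamma_k|\lambda^1_k\otimes K_1)\le h_k^1$. As $\pi_1\otimes K_1$ is symmetric,
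$$
H(\check\Gamma_k|\lambda_{k+1}^1\otimes K_1)=H(\Gamma_k|\pi_1\otimes K_1)-e_{k+1}\le h_k^1+e_k-e_{k+1}.
$$
Let $u\ge1$ be bounded. Apply \eqref{eq:entineq} to $\Gamma_k$ and to $\check\Gamma_k$, with $\Phi(x,x')=u(x')/K_1u(x)$, and average the results:
$$
\tfrac12(\lambda_k^1+\lambda_{k+1}^1)\Big(\log\frac u{K_1u}\Big)\le h_k^1+\tfrac12(e_k-e_{k+1}).
$$
The choice $u=1$ shows that the right side is non-negative. For $\ell\le m$, the measure $G_\ell^1$ exceeds $\frac12\sum_{k\in W_\ell}(\lambda_k^1+\lambda_{k+1}^1)$ by a positive measure of mass $o(\Delta)$. By \eqref{eq:C0}, for $t$ in slot $\ell$,
$$
J_1(t)\le\frac1\Delta\sum_{k\in W_\ell}\big[h_k^1+\tfrac12(e_k-e_{k+1})\big]+o(1).
$$
The other slots have total length $o(1)$, and the warm start gives $e_0\le h_*+O(1)$. Summing,
\begin{equation}\label{eq:first}
\int_0^1J_1(t)\,dt\le\frac1{m\Delta}\Big(h_*+\sum_{k=0}^{n-1}h_k^1\Big)+o(1).
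\end{equation}

\medskip\noindent\emph{Step 5: The selection laws.}
Fix $i\ge2$. Call $\ell$ \emph{good} if $2b^2<\ell\le m-b$ and
$$
Z_{\ell+b}^{i-1}(E_j)\le(1+\kappa)Z_{\ell-1}^{i-1}(E_j)\quad\text{for all }j.
$$
This property depends only on the type. The ring counts are non-decreasing in $\ell$ and lie between $1$ and $n+O(1)$. So $\sum_\ell\log[Z_{\ell+b}^{i-1}(E_j)/Z_{\ell-1}^{i-1}(E_j)]=O(b^2)$, and all but $O(b^2)=o(m)$ of the indices $\ell\le m_i$ are good.

Fix a good $\ell$ and a time $t$ in slot $\ell$ of level $i$. Write $\mu=\bar\gamma_t^{i-1}$, and define the random measures $\sigma_j=Z_\ell^{i-1}(\cdot|E_j)$. We claim that, for large $n$, for $k\in W_\ell$ and $\QQ$-almost surely,
\begin{equation}\label{eq:select}
S_k^{i-1}(\cdot|E_j)\le(1+\kappa)\sigma_j,\qquad\mu\ge\frac\chi{2n},\qquad\EE_\QQ[\sigma_j]\le(1+4\kappa)\,\mu(\cdot|E_j).
\end{equation}
The first inequality follows from goodness. For the others, note that $m_{i-1}=m_i+b$ and $(\ell-1)b\ge2m\ge m_i$. Hence $\ell\le tm_{i-1}\le\ell+b\le m$, and
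$$
(1-o(1))\sum_{\ell'=1}^{\ell}G_{\ell'}^{i-1}\ \le\ t\,m_{i-1}\Delta\,\mu\ \le\ \sum_{\ell'=1}^{\ell+b}G_{\ell'}^{i-1}.
$$
This gives the second inequality. Now let $s=Z_\ell^{i-1}(E_j)$, which is deterministic. As $\omega$ is non-increasing, the sum on the left dominates $s\,\omega(s)\EE_\QQ[\sigma_j]$. By \eqref{eq:omega} and goodness, the sum on the right gives $E_j$ a mass of at most
$$
\frac{s\,\omega(s)}{1-\kappa}+\kappa s\,\omega(s)+O(m^2)\le s\,\omega(s)\,[1+3\kappa+o(1)].
$$
The third inequality follows.

The measures $\sigma_j$ and $\EE_\QQ[\sigma_j]$ give the same mass to each $i$-cell, and $\alpha_i(x,\cdot)$ oscillates by at most $\kappa$ on a cell. Also, probability measures with $\nu\le(1+c)\nu'$ satisfy $\|\nu-\nu'\|_{\tv}\le c$. So \eqref{eq:select} yields
\begin{equation}\label{eq:accept}
\|a_{S_k^{i-1},i}-a_{\mu,i}\|_\infty\le6\kappa,\qquad k\in W_\ell .
\end{equation}

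\medskip\noindent\emph{Step 6: Entropy within a window.}
We drop the index $i$ from $X$, $B$, $\lambda$ and the non-linear kernels, and write $S_k$ for $S_k^{i-1}$. Let $u\ge1$ be bounded and put $v=\log u$. For $k\in W_\ell$ define
$$
\Phi_k:=u(X_{k+1})\Big(\frac{R_\mu u(X_k)}{R_{S_k}u(X_k)}\Big)^{B_k}.
$$
Under $\QQ$ all points lie in $F$, so this ratio is bounded above and away from zero. By \eqref{eq:Lcomp} and \eqref{eq:accept}, $\QQ$-almost surely,
$$
\EE_\PP[\Phi_k|\mathscr{G}_k]=L_{S_k}u(X_k)+R_\mu u(X_k)\le(1+6\kappa e^{C_0})K_\mu u(X_k).
$$
Apply \eqref{eq:entineq} conditionally on $\mathscr{G}_k$ and take expectations:
$$
\lambda_{k+1}(v)-\lambda_k(\log K_\mu u)\le h_k^i+6\kappa e^{C_0}+\EE_\QQ\Big[B_k\log\frac{R_{S_k}u(X_k)}{R_\mu u(X_k)}\Big].
$$
For each $i$-cell $\cell\subset E_j$ pick $x_\cell\in\cell$, and let $Y_\cell=\int\sigma_j(dz)\alpha_i(x_\cell,z)M_iu(z)$. For $x\in\cell$, the ratio $\alpha_i(x,z)/\alpha_i(x_\cell,z)$ lies in $[e^{-\kappa},e^\kappa]$. By \eqref{eq:select},
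$$
\frac{R_{S_k}u(x)}{R_\mu u(x)}\le e^{7\kappa}\frac{Y_\cell}{\EE_\QQ[Y_\cell]},\qquad x\in\cell .
$$
The jump counts $n_{\ell,\cell}^i$ are deterministic. Jensen's inequality therefore gives
$$
\sum_{k\in W_\ell}\EE_\QQ\Big[B_k\log\frac{R_{S_k}u(X_k)}{R_\mu u(X_k)}\Big]
\le7\kappa\Delta+\sum_\cell n_{\ell,\cell}^i\,\EE_\QQ\Big[\log\frac{Y_\cell}{\EE_\QQ[Y_\cell]}\Big]\le7\kappa\Delta .
$$
With $C_2:=7+6e^{C_0}$, we obtain
\begin{equation}\label{eq:inside}
\sum_{k\in W_\ell}\lambda_k\Big(\log\frac u{K_\mu u}\Big)\le\sum_{k\in W_\ell}h_k^i+C_2\kappa\Delta+\lambda_{(\ell-1)\Delta}(v)-\lambda_{\ell\Delta}(v).
\end{equation}

\medskip\noindent\emph{Step 7: The ends of a window.}
The last two terms of \eqref{eq:inside} must be bounded uniformly in $u$. Put
$$
\psi:=C_0-\log\frac u{K_\mu u}\ge0,\qquad V_j:=\log\chi(u\,\II_{E_j\cap F}).
$$
On $F\times F$ we have $\alpha_i\ge e^{-2n^\beta}$. Also $M_i\ge\rho\,\Id$ and $\mu\ge\chi/(2n)$. For $x\in E_j\cap F$ it follows that $K_\mu u(x)\ge\epsilon_i\rho\,(2n)^{-1}e^{-2n^\beta}e^{V_j}$. So, for large $n$,
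\begin{equation}\label{eq:Vj}
V_j\le v(x)+\psi(x)+3n^\beta,\qquad x\in E_j\cap F .
\end{equation}

Let $j\to j'$ be an edge of the ring graph. Let $\Theta(dx,dx')$ be $\pi_i\otimes K_i$ conditioned on $(E_j\cap F)\times(E_{j'}\cap F)$. For large $n$ we have $\Theta\le\theta^{-1}\pi_i\otimes K_i$, so both marginals of $\Theta$ are at most $\theta^{-1}\chi$. By Jensen's inequality,
$$
\int[v(x')-\log K_iu(x)]\,d\Theta\le\log\frac1\theta,\qquad\int v(x)\,d\Theta\le V_j+\log\frac1\theta .
$$
Moreover $\log K_iu\le C_0+\log K_\mu u=v+\psi$. Integrating \eqref{eq:Vj}, for the ring $j'$ and the point $x'$, now gives
$$
V_{j'}\le V_j+\frac2\theta\chi(\psi)+O(n^\beta).
$$
By (A1), $\max_jV_j-\min_jV_j\le(2d/\theta)\chi(\psi)+O(n^\beta)$.

Both $\lambda_{(\ell-1)\Delta}$ and $\lambda_{\ell\Delta}$ are carried by $F$ and dominated by $\chi$. Jensen's inequality gives $\lambda_{(\ell-1)\Delta}(v)\le\max_jV_j+\log d$, while \eqref{eq:Vj} gives $\lambda_{\ell\Delta}(v)\ge\min_jV_j-\chi(\psi)-3n^\beta$. Since $n^\beta=o(\Delta)$,
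\begin{equation}\label{eq:ends}
\lambda_{(\ell-1)\Delta}(v)-\lambda_{\ell\Delta}(v)\le(C_1-1)\chi(\psi)+o(\Delta).
\end{equation}

\medskip\noindent\emph{Step 8: Conclusion.}
By construction, $G_\ell^i\ge\sum_{k\in W_\ell}\lambda_k+(C_1-1)\chi$. Using $\psi\ge0$, and then \eqref{eq:inside} and \eqref{eq:ends},
\begin{align*}
G_\ell^i\Big(\log\frac u{K_\mu u}\Big)&=C_0G_\ell^i(E)-G_\ell^i(\psi)\\
&\le\sum_{k\in W_\ell}\lambda_k\Big(\log\frac u{K_\mu u}\Big)-(C_1-1)\chi(\psi)+o(\Delta)\\
&\le\sum_{k\in W_\ell}h_k^i+C_2\kappa\Delta+o(\Delta).
\end{align*}
Take the supremum over $u$. In a good slot, $J_i(t)\le\Delta^{-1}\sum_{k\in W_\ell}h_k^i+C_2\kappa+o(1)$. The other slots have total length $o(1)$, and $J_i\le C_0$ there. Together with \eqref{eq:first} and \eqref{eq:chain}, this gives
$$
\mathcal{A}(\gamma)\le\Lambda+rC_2\kappa+o(1).
$$
As $\kappa$ is arbitrary, the infimum in the proposition is at most $\Lambda$.
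\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:ldp}]
The vectors $\mathbf{S}_n(f)$ lie in a fixed compact set. The upper bound for closed sets therefore follows from Proposition \ref{prop:upper} by a finite covering, for which balls with rational centres and radii suffice. This proves (i).

For (ii), let $A_s$ be the event that the density of each initial point, evaluated at that point, is at most $s$. Given $A_s$ the start is warm, and $\PP(A_s)\to1$ as $s\to\infty$. Let $\mathcal{E}_n$ be the event that $\mathbf{S}_n(f)$ lies in a given rational ball. By Markov's inequality and the Borel--Cantelli lemma, almost every $\xi\in A_s$ satisfies $\PP_\xi(\mathcal{E}_n)\le n^2\PP(\mathcal{E}_n|A_s)$ for all large $n$. Hence, for almost every $\xi$, the bound of Proposition \ref{prop:upper} holds under $\PP_\xi$ for all rational balls. This proves (ii).

For (iii), the LDP places the lower and upper limits between $-c_f(y)$ and $-c_f(y-\delta)$, for each $\delta>0$. Choose a probability measure $\nu$ with $\nu(f)>y$ whose $\pi$-density is bounded away from zero. Replacing $\gamma_t^r$ by $(1-s)\gamma_t^r+s\nu$ increases $\mathcal{A}$ by at most $sC_0$, by convexity and \eqref{eq:C0}. Thus $c_f(y)\le c_f(y-\delta)+sC_0$ as soon as $(1-s)(y-\delta)+s\nu(f)>y$. Let $\delta\to0$ and then $s\to0$.
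\end{proof}

\subsubsection{Positivity of the Rate}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Below, $C$ denotes constants that do not depend on $\gamma$ or $t$. Write $d\gamma_t^1/d\pi_1=\varphi^2$. In the definition of $J$, take $u$ proportional to $\varphi\wedge k$. Jensen's inequality gives
$$
J_1(t)\ge-\log\gamma^1_t(K_1u/u)\ge-\log\big[\pi_1(\varphi K_1\varphi)+\gamma_t^1(\varphi>k)\big].
$$
Letting $k\to\infty$, and comparing the Hellinger and total variation distances,
$$
J_1(t)\ge1-\pi_1(\varphi K_1\varphi)\ge c_*[1-\pi_1(\varphi)^2]\ge c_*\|\gamma_t^1-\pi_1\|_{\tv}^2 .
$$

For $i\ge2$ the kernel $\bar K_i$ is uniformly ergodic. If $K_i$ is, this follows from $\bar K_i\ge(1-\epsilon_i)K_i$. If $w_i$ is bounded above, then $\alpha_i(x,z)\ge w_i(z)/\|w_i\|_\infty$. By \eqref{eq:spread}, $\bar K_i(x,\cdot)$ then dominates a fixed multiple of $\pi_i(\cdot\cap E_j)$ for $x\in E_j$. Following the ring graph, we see that $\bar K_i^{2d}(x,\cdot)$ dominates a fixed multiple of $\pi_i(\cdot\cap E_1)$ for all $x$.

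In both cases some power $\bar K_i^k$ contracts total variation by a factor $1/2$. Hence $\|\nu-\pi_i\|_{\tv}\le2k\|\nu-\nu\bar K_i\|_{\tv}$ for all $\nu\in\mathscr{P}(E)$. Lemma \ref{lem:dual} and Pinsker's inequality give $\|\nu-\nu K_{\mu,i}\|_{\tv}^2\le J(\nu|K_{\mu,i})/2$. Finally, since each $\pi_{i-1}(E_j)$ is positive,
$$
\sup_x\|K_{\mu,i}(x,\cdot)-\bar K_i(x,\cdot)\|_{\tv}\le C\|\mu-\pi_{i-1}\|_{\tv}.
$$
Combining these three bounds,
$$
\|\gamma_t^i-\pi_i\|_{\tv}\le C\sqrt{J_i(t)}+C\|\bar\gamma_t^{i-1}-\pi_{i-1}\|_{\tv}.
$$
Average over $(0,t]$, using Cauchy--Schwarz and $t^{-1}\int_0^ts^{-1/2}ds=2t^{-1/2}$. By induction on $i$, we get $\|\bar\gamma_t^i-\pi_i\|_{\tv}\le C\sqrt{\mathcal{A}(\gamma)/t}$. The case $t=1$ is the stated inequality.

The profile $\gamma_t^i\equiv\pi_i$ has $\mathcal{A}=0$, by Jensen's inequality. The SLLN follows from Theorem \ref{thm:ldp}(ii) and the Borel--Cantelli lemma.
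\end{proof}

\subsubsection{Counterexamples}

Markov chains that violate the LDP were given by Baxter et al.~(1991) and Bryc \& Dembo (1996). From such examples we borrow the use of excursions with widely separated lengths. The further feature exploited here is that the EE sampler gives more weight to the early states of a feeding chain than to the late ones.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\emph{Parts (a) and (b).} Let $\lambda>0$ be small, $\phi=\lambda^4$ and $l_q=2^{5^q}$. Take a single ring,
$$
E=\{o\}\cup\{(q,k):q\ge1,\ 1\le k\le2l_q\}.
$$
Define the height $U(q,k)=k\wedge(2l_q-k)$. Let $g(q,k)$ equal $2$ for $k\le l_q$ and $1$ for $k>l_q$. Put $U(o)=g(o)=0$.

A kernel $K$ is defined as follows. From $o$ it moves to $(q,1)$ with probability $\phi2^{-q}$, and otherwise holds. From $(q,k)$ it holds with probability $\phi$. It advances to $(q,k+1)$ with probability $(1-2\phi)e^{-3\lambda}$ if $k<l_q$, and with probability $1-2\phi$ if $l_q\le k<2l_q$. Otherwise it moves to $o$. Thus $K\ge\phi\,\Id$ and $K(x,\{o\})\ge\phi$. The balance equations show that its invariant law $\pi$ charges every point and satisfies
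\begin{equation}\label{eq:tail}
\pi(q,k)\le C\,2^{-q}(1-\phi)^ke^{-3\lambda U(q,k)}.
\end{equation}

For (a), take $r=2$, $\pi_1=\pi_2=\pi$ and $K_1=K$. For (b), take $r=3$, $\pi_2=\pi_3=\pi$ and
$$
\pi_1\propto e^{3\lambda U}\pi,\qquad K_1(x,\cdot)=\tfrac12\delta_x+\tfrac12\pi_1,\qquad K_2=K,\qquad\epsilon_2=\phi .
$$
In both cases let $K_r(x,\cdot)=(1-\phi)\delta_x+\phi\pi$ and $\epsilon_r=1-\phi$, and let every record be the single point $o$. By \eqref{eq:tail}, the stated parts of (A1-3) hold. Each $K_i$ has a one-step minorization, and stability is trivial with one ring.

Let $f=\lambda g$ and $Y_k=X_k^{r-1}$. If $S_n^r(f)$ satisfied an LDP, then by Varadhan's lemma
$$
\Lambda_n:=\frac1n\log\EE\Big[\exp\sum_{k=1}^nf(X_k^r)\Big]
$$
would converge. Since $K_{\mu,r}(x,\cdot)\ge(1-2\phi)\mu$, we have $\log K_{\mu,r}e^f=\lambda\mu(g)+O(\lambda^2)$. Here and below, the constant in $O(\lambda^2)$ is absolute. Conditioning on $Y$,
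$$
\Lambda_n=\frac1n\log\EE\Big[\exp\Big(\lambda\sum_{k=1}^{n-1}\theta_kg(Y_k)\Big)\Big]+O(\lambda^2),\qquad\theta_k:=\sum_{j=k+1}^n\frac1j .
$$
Note that $\log\frac{n+1}{k+1}\le\theta_k\le\log\frac nk$.

First let $n=4l_q$. With probability at least $\phi2^{-q}(1-3\phi)^{2l_q}e^{-3\lambda l_q}$, we have $Y_k=(q,k)$ for $1\le k\le2l_q$. Along this sequence,
$$
\liminf\Lambda_n\ge\lambda\Big(\int_0^{1/4}\log\frac1t\,dt+\int_0^{1/2}\log\frac1t\,dt-\frac34\Big)-O(\lambda^2)=\lambda\log2-O(\lambda^2).
$$

Now let $n=l_q^2$. For $\theta\ge0$ put
$$
\psi(\theta)=\tfrac32(\theta-1)^++\tfrac12(\theta-3)^+,\qquad s(\theta)=(\theta-\psi(\theta))^+ .
$$
Then $0\le s\le1$, the total variation of $s$ is $2$, and
\begin{equation}\label{eq:updown}
2\theta-3+s(\theta)\le\psi(\theta),\qquad\theta-s(\theta)\le\psi(\theta).
\end{equation}
Let $u_\theta(o)=\lambda^2$, and $u_\theta(x)=\exp\{\lambda s(\theta)(U(x)\wedge l_q)\}$ for $x\ne o$. On the set $D=\{o\}\cup\{(q',k):k<l_{q+1}\}$ we have
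\begin{equation}\label{eq:lyap}
K(e^{\lambda\theta g}u_\theta)\le\big[e^{\lambda\psi(\theta)}+O(\lambda^2)e^{2\lambda\theta}\big]u_\theta .
\end{equation}
Indeed, an advance contributes at most $e^{\lambda\psi(\theta)}u_\theta$ by \eqref{eq:updown}, because descents from $D$ start at heights at most $l_q$. Holding at $o$ contributes at most $u_\theta$. All other moves contribute $O(\lambda^2)e^{2\lambda\theta}u_\theta$.

In case (b), $\alpha_2(x,z)=e^{-3\lambda(U(z)-U(x))^+}$, so $\alpha_2(x,z)u_\theta(z)\le\lambda^{-2}u_\theta(x)$. Also $M_2u_\theta\le2u_\theta$ and $\epsilon_2=\lambda^4$. Hence \eqref{eq:lyap} holds with any $K_{\mu,2}$ in place of $K$.

In case (a), $Y$ stays in $D$ up to time $n$. In case (b) it does so unless level $1$ visits some $(q',k)$ with $k\ge n^2$, because $n^2+n<l_{q+1}$. By \eqref{eq:tail} this exception has superexponentially small probability, and it can be discarded. Now iterate \eqref{eq:lyap}. Since $\theta_k$ is monotone in $k$, the changes from $u_{\theta_k}$ to $u_{\theta_{k+1}}$ cost a total factor of at most $e^{2\lambda l_q}=e^{o(n)}$. Along this sequence,
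\begin{align*}
\limsup\Lambda_n&\le\int_0^1\big[\lambda\psi(\log\tfrac1t)+O(\lambda^2)t^{-2\lambda}\big]dt+O(\lambda^2)\\
&=\lambda\big(\tfrac32e^{-1}+\tfrac12e^{-3}\big)+O(\lambda^2).
\end{align*}
As $\frac32e^{-1}+\frac12e^{-3}<0.58<\log2$, the sequence $\Lambda_n$ does not converge when $\lambda$ is small.

\medskip\noindent\emph{Part (c).} Let $E=\{1,2,3\}$, with rings $E_1=\{1,2\}$ and $E_2=\{3\}$. Let $r=2$, $\phi=1/100$ and
$$
K_1(1,2)=1,\qquad K_1(2,1)=K_1(2,3)=\tfrac12,\qquad K_1(3,2)=\phi=1-K_1(3,3).
$$
Let $\pi_1=\pi_2$ be the reversible law of $K_1$. Take $K_2(x,\cdot)=(1-\phi)\delta_x+\phi\pi$, $\epsilon_2=1/2$ and $f=\II_{\{1\}}$, and let the record of level $2$ be the single point $1$.

If the record of level $1$ is $(1,3)$, both levels stay put for $n$ steps with probability at least $(1-\phi)^{2n}$. A rate function for $S_n^2(f)$ is then at most $-2\log(1-\phi)<0.03$ at the point $1$.

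If that record is $(2,3)$, each visit of level $1$ to state $1$ directly follows a visit to state $2$. So $S_k^1(\{1\}|E_1)\le1/2$, and $\PP_\xi(X_{k+1}^2=1|\mathscr{G}_k)\le3/4+\phi$ for all $k$. By comparison with a binomial variable, a rate function is then at least $-\log(3/4+\phi)>0.27$ at the point $1$.
\end{proof}

\begin{remark}
The formula shows what the memory of the sampler costs. Profiles with $\gamma_t^i=\pi_i$ for $i<r$ give the Donsker--Varadhan cost of the ideal kernel $\bar K_r$, and other profiles can be far cheaper. Take $E=\{0,1\}$, one ring, uniform targets, $K_1(x,\cdot)=\pi$, and $K_i=\Id$, $\epsilon_i=\epsilon$ for $i\ge2$. Then $\bar K_r$ does not depend on $r$. Let $f=\II_{\{1\}}$ and $1/2<y<z<1$. Give $\gamma_t^1$ mass $z$ at $1$ for $t\le e^{-r/2}$, and let $\gamma_t^1=\pi$ afterwards. The choice $\gamma_t^i=\bar\gamma_t^{i-1}$ costs nothing at the higher levels, and uniform step approximations to it cost arbitrarily little. It gives
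$$
\bar\gamma_1^r(f)=\tfrac12+(z-\tfrac12)\,\PP(U_1\cdots U_r\le e^{-r/2}),
$$
where the $U_i$ are independent and uniform on $[0,1]$. This tends to $z$ as $r\to\infty$. Hence $0<c_f(y)\le e^{-r/2}\log2$ for large $r$.
\end{remark}

\begin{remark}
Proposition \ref{prop:sharp}(b) shows that Theorem \ref{thm:ldp} cannot be extended to every tempering of an unbounded energy. That example uses a non-reversible kernel at the second level. We do not know whether the upper bound holds for random walk Metropolis kernels that target the powers of a density on Euclidean space.
\end{remark}

\vspace{0.1in}
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}}
\item {\sc Andrieu}, C., {\sc Jasra}, A., {\sc Doucet}, A. \& {\sc Del Moral}, P.~(2008). A note on convergence of the equi-energy sampler. {\it Stoch. Anal. Appl.}, {\bf 26}, 298--312. arXiv:0711.0164.
\item {\sc Atchad\'e}, Y.~(2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. {\it Ann. Appl. Probab.}, {\bf 20}, 841--868.
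\item {\sc Baxter}, J. R., {\sc Jain}, N. C. \& {\sc Varadhan}, S. R. S.~(1991). Some familiar examples for which the large deviation principle does not hold. {\it Comm. Pure Appl. Math.}, {\bf 44}, 911--923.
\item {\sc Bercu}, B., {\sc Del Moral}, P. \& {\sc Doucet}, A.~(2012). Fluctuations of interacting Markov chain Monte Carlo methods. {\it Stochastic Process. Appl.}, {\bf 122}, 1304--1331.
\item {\sc Bryc}, W. \& {\sc Dembo}, A.~(1996). Large deviations and strong mixing. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 32}, 549--569.
\item {\sc Budhiraja}, A., {\sc Waterbury}, A. \& {\sc Zoubouloglou}, P.~(2023). Large deviations for empirical measures of self-interacting Markov chains. arXiv:2304.01384.
\item {\sc Coghi}, F., {\sc Budhiraja}, A. \& {\sc Garrahan}, J. P.~(2026). Level 2.5 large deviations and uncertainty relations for non-Markov self-interacting dynamics. arXiv:2601.07943.
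\item {\sc Csisz\'ar}, I.~(1984). Sanov property, generalized $I$-projection and a conditional limit theorem. {\it Ann. Probab.}, {\bf 12}, 768--793.
\item {\sc de Acosta}, A. \& {\sc Ney}, P.~(1998). Large deviation lower bounds for arbitrary additive functionals of a Markov chain. {\it Ann. Probab.}, {\bf 26}, 1660--1682.
\item {\sc Del Moral}, P. \& {\sc Doucet}, A.~(2010). Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued equations. {\it Ann. Appl. Probab.}, {\bf 20}, 593--639.
\item {\sc Donsker}, M. D. \& {\sc Varadhan}, S. R. S.~(1976). Asymptotic evaluation of certain Markov process expectations for large time, III. {\it Comm. Pure Appl. Math.}, {\bf 29}, 389--461.
\item {\sc Dupuis}, P. \& {\sc Ellis}, R. S.~(1997). {\it A Weak Convergence Approach to the Theory of Large Deviations}. Wiley: New York.
\item {\sc Dupuis}, P., {\sc Liu}, Y., {\sc Plattner}, N. \& {\sc Doll}, J. D.~(2012). On the infinite swapping limit for parallel tempering. {\it Multiscale Model. Simul.}, {\bf 10}, 986--1022.
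\item {\sc Fort}, G., {\sc Moulines}, E. \& {\sc Priouret}, P.~(2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. {\it Ann. Statist.}, {\bf 39}, 3262--3289.
\item {\sc Fort}, G., {\sc Moulines}, E., {\sc Priouret}, P. \& {\sc Vandekerkhove}, P.~(2014). A central limit theorem for adaptive and interacting Markov chains. {\it Bernoulli}, {\bf 20}, 457--485.
\item {\sc Hua}, X. \& {\sc Kou}, S. C.~(2011). Convergence of the equi-energy sampler and its application to the Ising model. {\it Statist. Sinica}, {\bf 21}, 1687--1711.
\item {\sc Kou}, S. C., {\sc Zhou}, Q. \& {\sc Wong}, W. H.~(2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. {\it Ann. Statist.}, {\bf 34}, 1581--1619.
\item {\sc Meyn}, S. P. \& {\sc Tweedie}, R. L.~(2009). {\it Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.
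\item {\sc Milinanni}, F. \& {\sc Nyquist}, P.~(2023). A large deviation principle for the empirical measures of Metropolis--Hastings chains. arXiv:2304.02775.
\item {\sc Milinanni}, F. \& {\sc Nyquist}, P.~(2024). Large deviations for Independent Metropolis Hastings and Metropolis-adjusted Langevin algorithm. arXiv:2403.08691.
\item {\sc Pillai}, N. S. \& {\sc Smith}, A.~(2013). Finite sample properties of adaptive Markov chains via curvature. arXiv:1309.6699.
\item {\sc Roberts}, G. O. \& {\sc Rosenthal}, J. S.~(1997). Geometric ergodicity and hybrid Markov chains. {\it Electron. Commun. Probab.}, {\bf 2}, 13--25.
\item {\sc Schreck}, A., {\sc Fort}, G. \& {\sc Moulines}, E.~(2013). Adaptive equi-energy sampler: convergence and illustration. {\it ACM Trans. Model. Comput. Simul.}, {\bf 23}. arXiv:1207.0662.
\item {\sc Wu}, L.~(2000). Uniformly integrable operators and large deviations for Markov processes. {\it J. Funct. Anal.}, {\bf 172}, 301--376.
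\end{list}

\end{document}
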